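\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times,fullpage}
\usepackage[algo2e,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fJ}{\mathfrak J}
\newcommand{\linR}{\widetilde R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ex}{\mathbb E}
\DeclareMathOperator{\Rad}{Rad}

\title{Robust Online Convex Optimization\\Beyond Counting Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in which regret is measured only on an unknown set of inlier rounds, the scale of the inliers is unknown, and the outliers may be arbitrarily large. With $k$ outliers in $T$ rounds, the known overhead is of order $k$. We reduce it to $\min\{k,\sqrt{bk\ln(eT/k)}\}$ when the outliers form at most $b$ bursts, using an efficient algorithm, and we prove that this is optimal for all $b$, $k$ and $T$. A linear number of outliers can therefore be tolerated even when all losses are adversarial. We then consider an arbitrary family of candidate inlier sets that includes the case of no outliers. Up to a factor $\ln^2T$, the minimax regret is the Rademacher complexity of the family plus the value of a binary prediction game, and it is sublinear exactly when the Rademacher complexity is. Finally, for unstructured outliers we lower the coefficient of $k$ in the known black-box bound from $4$ to the optimal value $2$.
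\end{abstract}

\paragraph{keywords} Online convex optimization, outliers, robust regret, minimax rates

\section{Introduction}

Adaptive methods for online convex optimization (OCO) infer the scale of the problem from the gradients that they observe. A few corrupted gradients can make this estimate far too large, after which the method barely reacts to ordinary data. To study this problem, \citet{vanErven} introduced the \emph{robust regret}
\begin{equation}\label{eq:regret}
R_T(u,\cS):=\sum_{t\in\cS}\big(f_t(w_t)-f_t(u)\big),
\end{equation}
which compares the predictions $w_t$ to fixed parameters $u$ on an unknown set $\cS\subseteq[T]:=\{1,\dots,T\}$ of inlier rounds. A bound on \eqref{eq:regret} may involve the diameter $D$ of the domain and the largest inlier gradient norm $G(\cS)$, but not the size of the outliers. Their main theorem turns any algorithm with regret $B_T(G)$ on gradients of norm at most $G$ into one that satisfies
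\begin{equation}\label{eq:old}
R_T(u,\cS)\le B_T\big(2G(\cS)\big)+4DG(\cS)(k+1)\qquad\text{whenever }T-|\cS|\le k.
\end{equation}
For the Euclidean norm this is $O(DG(\cS)(\sqrt T+k))$, and they show that this order is optimal if nothing more is known about $\cS$.

The bound \eqref{eq:old} becomes vacuous when $k$ is linear in $T$. This already happens if a sensor fails once and stays broken for a tenth of the rounds. \citet{vanErven} ask whether, for adversarial losses, some other natural quantity can take the place of $k$, and whether a linear number of outliers can be handled without i.i.d.\ gradients. We answer both questions by working out how the robust regret depends on the possible \emph{locations} of the outliers.

In Section~\ref{sec:bursts} we suppose that there are at most $k$ outliers and that they form at most $b$ bursts of consecutive rounds. Given $b$, $k$ and $T$, an efficient algorithm achieves
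\begin{equation}\label{eq:introburst}
R_T(u,\cS)=O\Big(DG(\cS)\Big(\sqrt T+\min\Big\{k,\sqrt{bk\ln(eT/k)}\Big\}\Big)\Big)
\end{equation}
for all such $\cS$ simultaneously, and we give a matching lower bound. The choice $b=k$ imposes no restriction and recovers the rate of \eqref{eq:old}. For $b=o(T)$ the bound is sublinear whatever the value of $k$.

In Section~\ref{sec:general} we allow any family $\fF$ of candidate inlier sets with $[T]\in\fF$. We show that the minimax value $V(\fF)$ of $R_T(u,\cS)/(DG(\cS))$ satisfies
\begin{equation}\label{eq:introgeneral}
\Rad(\fF)+M(\fF)\;\lesssim\;V(\fF)\;\lesssim\;\min\Big\{\Rad(\fF)+M(\fF)\ln^2T,\ \sqrt{T\Rad(\fF)}\Big\}.
\end{equation}
The Rademacher complexity $\Rad(\fF)$ is the price of not knowing $\cS$. The value $M(\fF)$ of a binary game is the price of not knowing $G(\cS)$, and it can be polynomially larger.

These results are for the Euclidean norm. In Section~\ref{sec:constant} we return to arbitrary norms and base algorithms. We sharpen \eqref{eq:old} to $B_T(G(\cS))+2DG(\cS)k$ and show that the factor $2$ is the best possible in this generality.

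\paragraph{Related Work}
To our knowledge, the rate in \eqref{eq:old} was the best available for convex losses with inliers of unknown scale. \citet{ZhangCutkosky} treat corrupted gradients on unbounded domains, and \citet{Barik} treat dynamic regret for strongly convex losses with unknown $k$. In both works the overhead is linear in the amount of corruption.

For losses in a known range, regret on a family of subsequences is a classical topic \citep{Freund,BlumMansour}, with bounds of order $\sqrt{T\ln|\fF|}$. Intervals are an important special case \citep{Daniely}. \citet{Xie} obtain interval regret without knowing the Lipschitz constant, but define this constant over all rounds, so it includes the outliers. Rademacher complexity is also known to govern prediction with static experts \citep{CesaBianchiLugosi}, where the class consists of comparators rather than sets of rounds.

We use several existing techniques. Our learner forecasts the gradient and best-responds to the forecast, as in defensive forecasting \citep{Vovk} and in the approach of \citet{Noarov} to subsequence regret. We handle the domain by the reduction of \citet{CutkoskyOrabona}, in the form given by \citet{Cutkosky20}. The potential in Lemma~\ref{lem:dyadic} comes from \citet{Pinelis}, and that in Lemma~\ref{lem:rad} follows the Burkholder method \citep{Foster}. Clipping with a telescoping error is due to \citet{Cutkosky19}, and \citet{ZhangCutkosky} also clip against corruptions.

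Our binary game is a relative of apple tasting \citep{Helmbold}. Lemma~\ref{lem:weights} extends the exponential weights rule of \citet{Chase} for that problem from binary outcomes to real thresholds, and Proposition~\ref{prop:gap} adapts one of their lower bounds. Lemma~\ref{lem:search} uses the logarithmic method of \citet{Bentley}.

\paragraph{Outline}
Section~\ref{sec:setting} fixes notation. Section~\ref{sec:bursts} proves \eqref{eq:introburst} and its optimality, Section~\ref{sec:general} proves \eqref{eq:introgeneral}, and Section~\ref{sec:constant} determines the constant in \eqref{eq:old}. Section~\ref{sec:conclusion} lists open questions. Three lemmas are proved in the appendix.

\section{Setting and Notation}\label{sec:setting}

The domain $\cW\subset\RR^d$ is compact and convex, with diameter $D>0$. In round $t\in[T]$, where $T\ge2$, the learner predicts $w_t\in\cW$ and then observes a convex loss $f_t$ with subgradient $g_t$ at $w_t$. Norms are Euclidean except in Section~\ref{sec:constant}. We write $x_t=\|g_t\|$ and $G(\cS)=\max_{t\in\cS}x_t$, with $G(\emptyset)=0$. By convexity,
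\[
R_T(u,\cS)\le\linR_T(u,\cS):=\sum_{t\in\cS}\ip{g_t}{w_t-u}.
\]
Our upper bounds are trivial when $G(\cS)=0$, so their proofs assume $G(\cS)>0$.

A \emph{family} $\fF$ is a collection of subsets of $[T]$ that contains $[T]$. Let $V(\fF)$ be the infimum of all $\rho\ge0$ for which a deterministic learner that knows $\cW$, $T$ and $\fF$ can guarantee
\begin{equation}\label{eq:ratio}
R_T(u,\cS)\le\rho DG(\cS)\qquad\text{for all loss sequences, all $u\in\cW$ and all $\cS\in\fF$.}
\end{equation}
Our lower bounds use only linear losses. They therefore extend to randomized learners, whose predictions can be replaced by their means. With $\varepsilon_1,\dots,\varepsilon_T$ independent uniform signs, let
\[
\Rad(\fF):=\ex\max_{\cS\in\fF}\Big|\sum_{t\in\cS}\varepsilon_t\Big|.
\]
Since $[T]\in\fF$, Khintchine's inequality gives $\Rad(\fF)\ge\sqrt{T/2}\ge1$. We will use Sudakov minoration for Bernoulli processes \citep{Talagrand}: there is a universal $c_0>0$ such that, if $A_1,\dots,A_N\subseteq[T]$ have pairwise symmetric differences of size at least $h$, then
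\begin{equation}\label{eq:sudakov}
\ex\max_i\sum_{t\in A_i}\varepsilon_t\ge c_0\min\{h,\sqrt{h\ln N}\}.
\end{equation}
The letters $c,C$ denote positive universal constants that may change between occurrences. A \emph{dyadic interval} is a subset of $[T]$ of the form $\{(i-1)n+1,\dots,in\}$ with $n$ a power of two.

\section{Robustness to Bursts of Outliers}\label{sec:bursts}

For integers $1\le b\le k\le T$, let $\fF_{b,k}$ consist of all $\cS$ whose complement has at most $k$ elements and is a union of at most $b$ intervals. We call the maximal intervals of the complement \emph{bursts}. Define
\[
H_{b,k}:=\min\Big\{k,\sqrt{bk\ln(eT/k)}\Big\}.
\]
In this section we show that $V(\fF_{b,k})$ is of order $\sqrt T+H_{b,k}$.

\subsection{Upper Bounds}

Our learner has two components. A \emph{threshold rule} guesses the current scale: it maps $x_1,\dots,x_{t-1}$ to a number $\tau_t\in[0,\infty]$. A \emph{steering rule} does the learning at a fixed scale: it maps vectors $z_1,\dots,z_{t-1}$ in the unit ball of $\RR^{d+1}$ to a vector $\lambda_t\in\RR^{d+1}$. We say that it has \emph{discrepancy} $\Delta$ on $\fF$ if every sequence in the unit ball with $\ip{\lambda_t}{z_t}\le0$ for all $t$ satisfies
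\[
\Big\|\sum_{t\in\cS}z_t\Big\|\le\Delta\qquad\text{for all }\cS\in\fF.
\]
Algorithm~\ref{alg:main} combines the two. It is stated for $0\in\cW$ and $D=1$, which we can arrange by translating and rescaling the domain.

\begin{algorithm2e}[htb]
\caption{One Learner per Scale}\label{alg:main}
\KwIn{A threshold rule, and a copy of a steering rule for each $j\in\ZZ$}
\For{$t=1,\dots,T$}{
 Obtain $\tau_t$ from the threshold rule\;
 \eIf{$\tau_t\in\{0,\infty\}$}{
  Predict $w_t=0$ and send $0$ to all copies\;
 }{
  Let $j=\lceil\log_2\tau_t\rceil$ and obtain $\lambda_t=(\beta,\alpha)\in\RR^d\times\RR$ from copy $j$\;
  If $\|\beta\|<\alpha$, set $m=0$ and $v=-\beta/\alpha$. Otherwise take a unit vector $m$ with $\beta=\|\beta\|m$ and set $v=-m$\;
  Predict the projection $w_t$ of $v$ onto $\cW$, and observe $g_t$\;
  Let $\nu=(v-w_t)/\|v-w_t\|$, or $\nu=0$ if $v=w_t$\;
  Let $\tilde g_t=2^{-j}\min\{1,\tau_t/x_t\}\,g_t$ and $g'=\tilde g_t+(-\ip{\tilde g_t}{\nu})_+\,\nu$\;
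  Send $z_t=\big(g'-m,\ \ip{g'-m}{v}\big)/\sqrt8$ to copy $j$, and $0$ to all other copies\;
 }
}
\end{algorithm2e}

\begin{theorem}\label{thm:bursts}
Let Algorithm~\ref{alg:main} use the rules from Lemmas~\ref{lem:blocks} and~\ref{lem:dyadic} below. Then
\[
\linR_T(u,\cS)\le CDG(\cS)\big(\sqrt T+H_{b,k}\big)\qquad\text{for all $\cS\in\fF_{b,k}$ and $u\in\cW$.}
\]
\end{theorem}

The proof rests on two ideas. First, we cannot afford to ignore a long burst, because it may turn out to consist of inliers. So we learn from it, but in a separate copy for its scale, which leaves the copies for smaller scales intact. The regrets of the copies up to scale $G(\cS)$ form a geometric series. Second, the regret on any set of rounds is controlled by the norm of the sum of the forecast errors $z_t$ over that set. Norms obey the triangle inequality, so deleting a burst costs only the norm of its sum, which the steering rule keeps near the square root of its length.

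\begin{lemma}[Reduction]\label{lem:reduction}
Suppose the steering rule has discrepancy $\Delta$ on $\fF$. Let $\cS\in\fF$, $G=G(\cS)$ and $J=\lceil\log_2G\rceil$. Then, for all $u\in\cW$,
\[
\linR_T(u,\cS)\le16DG\Delta+D\,\cE(\cS),\quad\text{where}\quad
\cE(\cS):=\sum_{t\in\cS}\Big((x_t-\tau_t)_++x_t\mathbf 1\{\tau_t>2^J\}\Big).
\]
Round $t$ contributes at most $x_t$ to $\cE(\cS)$, and $\cE(\cS)\le G(N_\downarrow+N_\uparrow)$, where
\[
N_\downarrow=\max_{y\ge0}|\{t\in[T]:\tau_t\le y<x_t\}|,\qquad N_\uparrow=|\{t\in\cS:\tau_t>G\}|.
\]
\end{lemma}

\begin{proof}
Take $0\in\cW$ and $D=1$, so that $\|u\|\le1$. Consider a round given to copy $j$. We have $\|g'\|\le\|\tilde g_t\|\le1$ and $\|m\|,\|v\|\le1$, so $\|z_t\|\le1$. The vector $\beta+\alpha v$ is either zero or a non-negative multiple of the unit vector $m$. Hence
\[
\sqrt8\,\ip{\lambda_t}{z_t}=\ip{g'-m}{\beta+\alpha v}\le0,
\]
and the discrepancy bound applies to every copy.

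Since $w_t$ is the projection of $v$, we have $\ip{\nu}{w_t-u}\ge0$. By construction also $\ip{g'}{\nu}\ge0$ and $\ip{m}{v-u}\le0$. These three facts give, in order,
\[
\ip{\tilde g_t}{w_t-u}\le\ip{g'}{w_t-u}\le\ip{g'}{v-u}\le\ip{g'-m}{v-u}=\sqrt8\,\ip{z_t}{(-u,1)}.
\]
As $\|(-u,1)\|\le\sqrt2$, the sum of $\ip{2^j\tilde g_t}{w_t-u}$ over the rounds of $\cS$ given to copy $j$ is at most $4\cdot2^j\Delta$. Summing over $j\le J$ gives at most $16G\Delta$. Replacing $2^j\tilde g_t$ by $g_t$ in these rounds adds at most $(x_t-\tau_t)_+$ per round. Every other round of $\cS$ has $\tau_t=0$ or $\tau_t>2^J$. Its regret is at most $x_t$, which equals its term in $\cE(\cS)$. This proves the regret bound.

The two parts of a term in $\cE(\cS)$ are never both positive, so the term is at most $x_t$. The last claim follows from $(x_t-\tau_t)_+=\int_0^G\mathbf 1\{\tau_t\le y<x_t\}\,dy$ for $t\in\cS$.
\end{proof}

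\begin{lemma}[Block Thresholds]\label{lem:blocks}
Let $L=\lceil\sqrt{k/b}\rceil$ and $K=2b+\lfloor k/L\rfloor$, and cut time into consecutive blocks of $L$ rounds. Let $\tau_t$ be the larger of
\emph{(i)} the largest $x_s$ with $s<t$ in the current block, and
\emph{(ii)} the $(K+1)$-th largest among the maxima of the completed blocks,
where missing values count as $0$. Then $\cE(\cS)\le5G(\cS)\sqrt{bk}$ for all $\cS\in\fF_{b,k}$.
\end{lemma}

\begin{proof}
If $\tau_t\le y<x_t$, then $t$ is the first round in its block to exceed $y$, and at most $K$ earlier blocks exceed $y$. Hence $N_\downarrow\le K+1$.

A burst of length $n$ meets at most $n/L+2$ blocks. So at most $K$ blocks contain an outlier, and (ii) never exceeds $G(\cS)$. If (i) exceeds $G(\cS)$ at some $t\in\cS$, then $t$ is among the $L-1$ rounds that follow a burst. Hence $N_\uparrow\le b(L-1)$, and $N_\downarrow+N_\uparrow\le2b+1+2\sqrt{bk}\le5\sqrt{bk}$.
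\end{proof}

\begin{lemma}[Dyadic Steering]\label{lem:dyadic}
The steering rule \eqref{eq:steer} below has discrepancy $C(\sqrt T+H_{b,k})$ on $\fF_{b,k}$.
\end{lemma}

\begin{proof}
Let $n_0$ be the power of two in $[k/b,2k/b)$. For each power of two $n\le n_0$ put
\[
\Lambda_n=\ln\frac{6Tn_0}{bn^2}\ge\ln\frac{6T}{bn_0}>1.
\]
Give each dyadic interval $I$ of length $n\le n_0$ the weight $\pi_I=n^2/(Tn_0)$ and the rate $\eta_I=\min\{1,\sqrt{\Lambda_n/n}\}$. Add $I=[T]$ as one more item, with $\pi_I=1$ and $\eta_I=1/\sqrt T$. The weights of length $n$ sum to at most $n/n_0$, so all weights sum to at most $3$. With $\psi(Z)=\cosh\|Z\|$ and $Z_{I,t}=\sum_{s\in I\cap[t]}z_s$, define
\begin{equation}\label{eq:steer}
\Phi_t=\sum_I\frac{\pi_I\,\psi(\eta_IZ_{I,t})}{(1+\eta_I^2)^{|I\cap[t]|}},\qquad
\lambda_t=\sum_{I\ni t}\frac{\pi_I\,\eta_I\nabla\psi(\eta_IZ_{I,t-1})}{(1+\eta_I^2)^{|I\cap[t]|}}.
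\end{equation}
The Hessian of $\psi$ at $Z$ has eigenvalues $\cosh\|Z\|$ and $\sinh\|Z\|/\|Z\|$, both at most $\psi(Z)$. Also $\psi(Z+z)\le e^{\|z\|}\psi(Z)$. For $\|z\|\le\eta\le1$, Taylor's formula and $e^\eta-1-\eta\le\eta^2$ therefore give
\[
\psi(Z+z)\le(1+\eta^2)\psi(Z)+\ip{\nabla\psi(Z)}{z}.
\]
It follows that $\Phi_t\le\Phi_{t-1}+\ip{\lambda_t}{z_t}\le\Phi_{t-1}$, so $\Phi_T\le3$. The extra item alone yields $\|\sum_{t\le T}z_t\|\le\sqrt T\ln(6e)$.

It remains to bound the norm of the sum of $z_t$ over the outliers, which is trivially at most $k$. Split each burst into its maximal dyadic subintervals of length at most $n_0$. A burst has at most two pieces of each length $n<n_0$, and in total there are at most $k/n_0\le b$ pieces of length $n_0$. So the set $\mathcal P_n$ of all pieces of length $n$ has at most $2b$ elements. We claim that
\begin{equation}\label{eq:pieces}
\sum_{I\in\mathcal P_n}\|Z_{I,T}\|\le5b\sqrt{n\Lambda_n}.
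\end{equation}
If $\Lambda_n>n$, this follows from $\|Z_{I,T}\|\le n$. Otherwise $\eta_I^2n=\Lambda_n$, and $\Phi_T\le3$ implies
\[
\sum_{I\in\mathcal P_n}\exp\big(\eta_I\|Z_{I,T}\|-2\Lambda_n\big)\le\frac{6Tn_0}{n^2}\,e^{-\Lambda_n}=b.
\]
Using $y\le e^y$, we get $\sum_{I\in\mathcal P_n}\eta_I\|Z_{I,T}\|\le4b\Lambda_n+b$, which proves \eqref{eq:pieces}. For $n=2^{-i}n_0$ we have $\Lambda_n\le(1+i)\ln(6T/k)$. Summing \eqref{eq:pieces} over $n$ thus gives at most
\[
5b\sqrt{n_0\ln(6T/k)}\sum_{i\ge0}\sqrt{(1+i)2^{-i}}\le C\sqrt{bk\ln(eT/k)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bursts}]
Insert Lemmas~\ref{lem:blocks} and~\ref{lem:dyadic} into Lemma~\ref{lem:reduction}, and use $\sqrt{bk}\le H_{b,k}$.
\end{proof}

The algorithm needs one projection and $O(d\ln T)$ further operations per round. Indeed, copies can be created on first use, receiving $0$ requires no work, $\lambda_t$ involves only the $O(\ln T)$ intervals that contain $t$, and the block maxima can be kept in a heap.

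\subsubsection{Examples}

For $k=T^{3/4}$ outliers in $b=T^{1/4}$ bursts, Theorem~\ref{thm:bursts} improves the rate from $T^{3/4}$ to $\sqrt{T\ln T}$. Taking $k=T$ removes the dependence on the number of outliers altogether:

\begin{corollary}[Any Number of Outliers]
With $k=T$, the robust regret is at most $CDG(\cS)\sqrt{bT}$ for every $\cS$ with at most $b$ bursts. In particular, for every level $y\ge0$ whose exceedances $\{t:x_t>y\}$ form at most $b$ intervals, the regret on $\{t:x_t\le y\}$ is at most $CDy\sqrt{bT}$.
\end{corollary}

The level $y$ may be chosen in hindsight, for instance as an empirical quantile of the gradient norms, and no distributional assumption is involved.

\subsection{Lower Bounds}

We first prove a lower bound for every family and every domain. Pick $u_0,u_1\in\cW$ at distance $D$ and let $y_t=\ip{w_t-u_0}{u_1-u_0}/D^2$. By Cauchy--Schwarz both $y_t$ and $1-y_t$ are at most $1$, so $y_t\in[0,1]$. For linear losses with $g_t=\xi_t(u_1-u_0)/D$, the guarantee \eqref{eq:ratio} at $u_0$ and $u_1$ reads
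\begin{equation}\label{eq:oned}
\sum_{t\in\cS}\xi_ty_t\le\rho\max_{t\in\cS}|\xi_t|,\qquad
\sum_{t\in\cS}\xi_t(y_t-1)\le\rho\max_{t\in\cS}|\xi_t|.
\end{equation}

\begin{theorem}[Lower Bound for Any Family]\label{thm:lower}
For every family $\fF$, we have $V(\fF)\ge\Rad(\fF)/12$.
\end{theorem}

The adversary penalizes the learner whenever it moves towards $u_1$, and plays random signs otherwise. The learner must then stay away from $u_1$, so its regret against $u_1$ is exposed to the noise.

\begin{proof}
Suppose \eqref{eq:oned} holds for all $\cS\in\fF$. Let $P=\{t:y_t>1/2\}$. Play $\xi_t=1$ for $t\in P$ and $\xi_t=\varepsilon_t/(2(y_t-1))$ otherwise, so that $|\xi_t|\le1$. Outside $P$ the term $\xi_ty_t$ has conditional mean zero. The first inequality with $\cS=[T]$ therefore gives $\ex|P|\le2\rho$.

Next, $\xi_t(y_t-1)$ equals $\varepsilon_t/2$ outside $P$, and it is at least $-1/2\ge\varepsilon_t/2-1$ on $P$. By the second inequality, $(\sum_{t\in\cS}\varepsilon_t)_+\le2\rho+2|P|$ for all $\cS\in\fF$. By the symmetry of the signs,
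\[
\Rad(\fF)\le2\ex\max_{\cS\in\fF}\Big(\sum_{t\in\cS}\varepsilon_t\Big)_+\le12\rho.\qedhere
\]
\end{proof}

\begin{corollary}[Lower Bound for Bursts]
For all $1\le b\le k\le T$, we have $V(\fF_{b,k})\ge c(\sqrt T+H_{b,k})$.
\end{corollary}

\begin{proof}
Let $n=\lfloor k/b\rfloor$ and $q=\lfloor T/k\rfloor$. Take $bq$ disjoint intervals of length $n$ and divide them into $b$ groups of $q$. From each group select the interval with the largest sum of signs, or nothing if that sum is negative. The complement of the union $O$ of the selected intervals lies in $\fF_{b,k}$. Applying \eqref{eq:sudakov} to each group together with the empty set gives
\[
2\Rad(\fF_{b,k})\ge\ex\sum_{t\in O}\varepsilon_t\ge c_0b\min\big\{n,\sqrt{n\ln(q+1)}\big\}\ge cH_{b,k},
\]
because $bn\ge k/2$ and $3\ln(q+1)\ge\ln(eT/k)$. Now use $\Rad(\fF_{b,k})\ge\sqrt{T/2}$ and Theorem~\ref{thm:lower}.
\end{proof}

\section{Robustness for Arbitrary Families}\label{sec:general}

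For bursts, the minimax value has the order of the Rademacher complexity. General families require a second quantity, which we define through the following \emph{alarm game}. A set $X\subseteq[T]$, representing the rounds with large gradients, is revealed one round at a time. In round $t$ a deterministic strategy sees $X\cap[t-1]$ and decides whether to raise an alarm. A \emph{miss} is a round in $X$ without an alarm. Let $M(\fF)$ be the least integer $M$ for which some strategy, on every $X$,
\begin{itemize}
\item has at most $M$ misses, and
\item raises at most $M$ alarms within each $\cS\in\fF$ that is disjoint from $X$.
\end{itemize}

\begin{theorem}\label{thm:general}
For every domain and every family $\fF$,
\[
\max\Big\{\frac{\Rad(\fF)}{12},\frac{M(\fF)}2\Big\}\le V(\fF)\le C\big(\Rad(\fF)+M(\fF)\ln^2T\big).
\]
Moreover, $V(\fF)\le C\sqrt{T\min\{\Rad(\fF),\ln(2|\fF|)\}}$. In particular, a sequence of families $\fF_T$ has $V(\fF_T)=o(T)$ if and only if $\Rad(\fF_T)=o(T)$.
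\end{theorem}

The upper bounds again come from Algorithm~\ref{alg:main}. The main difficulty is that the alarm game distinguishes only two magnitudes, whereas gradients have infinitely many. We play one game per scale. Their alarms may contradict each other, and we cannot pay for the errors of all of them. We therefore consult them by binary search, arranged so that only $O(\ln^2T)$ games ever matter for any one scale. The following lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:rad}
There is a steering rule with discrepancy $C\Rad(\fF)$ on $\fF$.
\end{lemma}

\begin{lemma}\label{lem:search}
There is a threshold rule with $\cE(\cS)\le G(\cS)(2+CM(\fF)\ln^2T)$ for all $\cS\in\fF$.
\end{lemma}

\begin{lemma}\label{lem:weights}
Suppose each $\cS\in\fF$ differs in at most $h$ rounds from one of the sets $A_1,\dots,A_N\subseteq[T]$. Then there is a threshold rule with $\cE(\cS)\le CG(\cS)\sqrt{T(h+\ln(2N))}$ for all $\cS\in\fF$.
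\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For the lower bound, Theorem~\ref{thm:lower} leaves only the term $M(\fF)/2$. Take a learner that satisfies \eqref{eq:oned} and fix $\gamma\in(0,1]$. Simulate it with $\xi_t=-1$ for $t\in X$ and $\xi_t=\gamma$ otherwise, and raise an alarm when $y_t>1/2$. If $\cS\in\fF$ is disjoint from $X$, the first inequality in \eqref{eq:oned} gives $\sum_{t\in\cS}y_t\le\rho$, so $\cS$ contains at most $2\rho$ alarms. The second inequality with $\cS=[T]$ gives $\sum_{t\in X}(1-y_t)\le\rho+\gamma T$, so there are at most $2\rho+2\gamma T$ misses. Thus $M(\fF)\le2\rho+2\gamma T$, and we let $\gamma\to0$.

The first upper bound follows from Lemmas~\ref{lem:reduction}, \ref{lem:rad} and~\ref{lem:search}. For the others we use Lemma~\ref{lem:weights} in place of Lemma~\ref{lem:search}. Taking $h=0$ and $N=|\fF|$, and recalling the standard bound $\Rad(\fF)\le\sqrt{2T\ln(2|\fF|)}$, gives $V(\fF)\le C\sqrt{T\ln(2|\fF|)}$.

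Finally, let $h=\lceil2\Rad(\fF)/c_0\rceil\le C\Rad(\fF)$, and let $A_1,\dots,A_N$ be a maximal subcollection of $\fF$ with pairwise symmetric differences of size at least $h$. By maximality, Lemma~\ref{lem:weights} applies. Since $\Rad(\fF)\le c_0h/2$, inequality \eqref{eq:sudakov} forces $\ln N\le h/4$. Together with $\Rad(\fF)\le T$, this gives $V(\fF)\le C\sqrt{T\Rad(\fF)}$.
\end{proof}

Neither quantity can be dropped. The family $\{[T]\}$ has $M\le1$, while its value is of order $\sqrt T$. In the other direction, let $\fJ_k$ consist of all intervals with at most $k$ rounds removed.

\begin{proposition}\label{prop:gap}
For $1\le k\le T/4$ we have $\Rad(\fJ_k)\le4\sqrt T+k$, whereas $V(\fJ_k)$ and $M(\fJ_k)$ are both of order $\sqrt{kT}$.
\end{proposition}

\begin{proof}
The sum of signs over an interval is a difference of two partial sums, so the first claim follows from Doob's inequality. Since $\fJ_k\subseteq\fF_{k+2,T}$, Theorem~\ref{thm:bursts} gives $V(\fJ_k)\le C\sqrt{kT}$.

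By Theorem~\ref{thm:general} it remains to bound $M=M(\fJ_k)$ from below. Against an optimal strategy, cut time into segments of length $M+k$, and put the first $k$ rounds without an alarm in each segment into $X$. Every complete segment yields $k$ misses. Otherwise its rounds outside $X$ would form a member of $\fJ_k$ with more than $M$ alarms. Hence $M\ge k\lfloor T/(M+k)\rfloor$, which implies $M\ge\sqrt{kT}-k\ge\sqrt{kT}/2$.
\end{proof}

We end the section with two remarks.

\noindent\textbf{Tightness} For $\sqrt T\le k\le T/4$, the family $\fF_{k,k}$ has value of order $\Rad$, and $\fJ_k$ has value of order $\sqrt{T\Rad}$. So neither of our bounds in terms of the Rademacher complexity alone can be improved.

\noindent\textbf{Known Scale} Suppose a bound $G\ge G(\cS)$ is given. With $\tau_t\equiv G$, the proof of Lemma~\ref{lem:reduction} and Lemma~\ref{lem:rad} give robust regret $O(DG\Rad(\fF))$, and the proof of Theorem~\ref{thm:lower} shows that this is optimal. For $\fF_{b,k}$, knowing the scale thus gains only a constant factor. For $\fJ_k$ with $k=\sqrt T$, it changes the rate from $T^{3/4}$ to $T^{1/2}$.

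\section{The Optimal Constant for Unstructured Outliers}\label{sec:constant}

We now assume only that $T-|\cS|\le k$. The diameter $D$ is measured in an arbitrary norm, and $x_t=\|g_t\|_*$ in its dual. Let ALG be any algorithm that, for every $G$, has regret at most $B_T(G)$ on $T$ linear losses of dual norm at most $G$. Let $h_t$ be the $(k+1)$-th largest of $x_1,\dots,x_t$, padded with zeros. \citet{vanErven} discard the rounds with $x_t>2h_t$. We instead pass every round to ALG, with $g_t$ scaled down to a vector $\bar g_t$ of norm $\min\{x_t,h_t\}$.

\begin{theorem}\label{thm:clip}
For all $u\in\cW$ and all $\cS$ with $T-|\cS|\le k$, this method guarantees
\[
\linR_T(u,\cS)\le B_T\big(G(\cS)\big)+DG(\cS)\big(k+T-|\cS|\big)\le B_T\big(G(\cS)\big)+2DG(\cS)k.
\]
\end{theorem}

\begin{proof}
Let $G=G(\cS)$. Any $k+1$ rounds include an inlier, so $\|\bar g_t\|_*\le h_t\le G$ for all $t$. Hence
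\begin{align*}
\linR_T(u,\cS)&=\sum_{t=1}^T\ip{\bar g_t}{w_t-u}-\sum_{t\notin\cS}\ip{\bar g_t}{w_t-u}+\sum_{t\in\cS}\ip{g_t-\bar g_t}{w_t-u}\\
&\le B_T(G)+DG(T-|\cS|)+D\sum_{t\in\cS}(x_t-h_t)_+.
\end{align*}
Let $\Psi_t$ be the sum of the $k$ largest values of $\min\{x_s,G\}$ over $s\le t$, padded with zeros. It starts at $0$, never decreases, and is at most $kG$. If $t\in\cS$ and $x_t>h_t$, then $x_t$ replaces $h_t$ among these $k$ values, so $\Psi_t-\Psi_{t-1}=x_t-h_t$. The last sum is therefore at most $kG$.
\end{proof}

The proof allows $D$ to be replaced by $\max_t\|w_t-u\|$. The known lower bound on the overhead is $DG(\cS)k/4$ \citep{vanErven}. We close the remaining gap in the experts setting.

\begin{theorem}[Lower Bound on the Constant]
Let $k,q\ge1$ be integers and $T=4qk$. On the probability simplex in $\RR^{q+1}$ with the $\ell_1$-norm, $V(\fF_{k,k})\ge(2-3/q)k-\sqrt k$.
\end{theorem}

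For fixed $q$, AdaHedge \citep{deRooij} has $B_T(G)=O(G\sqrt k)$ here. Letting $k\to\infty$ and then $q\to\infty$ shows that no method can replace the $2$ in Theorem~\ref{thm:clip} by a smaller constant on all domains.

\begin{proof}
Suppose \eqref{eq:ratio} holds with $\rho\le2k$. Let $e_0,\dots,e_q$ be the vertices. Playing $a\in\{0,1\}^{q+1}$ at scale $s$ means $g_t=s(2a-\mathbf 1)$. Then $x_t=s$, and since $D=2$, the regret in that round is $Ds\ip{a}{w_t-u}$. We divide all regrets by $D$, and fix $\gamma\in(0,1)$.

In the first phase, play a \emph{large} round, $a=e_0$ at scale $1$, whenever $w_{t,0}\ge1-1/q$. Otherwise play a \emph{small} round, $a=\mathbf 1-e_0$ at scale $\gamma$. End the phase after $k$ large rounds. Each small round has regret more than $\gamma/q$ against $e_0$. So there are at most $2qk$ small rounds: after one more, we could continue with zero losses, declare the large rounds to be outliers, and violate \eqref{eq:ratio}. The phase therefore lasts at most $3qk$ rounds. Its regret against each $e_i$ with $i\ge1$ is at least $(1-1/q)k-\gamma T$.

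In the second phase, play $qk$ vectors $a_t$ at scale $1$ with independent Bernoulli$(1/q)$ coordinates. Fill any remaining rounds with zero losses. Draw $i$ uniformly from $\{1,\dots,q\}$, independently of everything else. The expected regret of the second phase against $e_i$ is zero. Let $N$ count its rounds with $a_{t,i}=1$, and declare the first $\min\{k,N\}$ of them to be the only outliers. Then $G(\cS)=1$, and deleting the outliers increases the regret by at least
\[
\min\{k,N\}-\sum_{t\text{ in phase two}}a_{t,i}\ip{a_t}{w_t}.
\]
Since $N$ has mean $k$ and variance at most $k$, we have $\ex\min\{k,N\}\ge k-\sqrt k$. Also $\ex[a_{t,i}\ip{a_t}{w_t}]\le\ex[w_{t,i}]/q+1/q^2\le2/q^2$. Adding the two phases gives $\rho\ge(2-3/q)k-\sqrt k-\gamma T$, and we let $\gamma\to0$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that the cost of adversarial outliers is governed by the complexity of their possible locations, and that counting them is only one way to bound this complexity. For bursts, which include unstructured outliers as a special case, we found the minimax rate up to constants.

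For general families a factor $\ln^2T$ remains between our bounds, and we do not know how much of it is necessary. The learner for general families is also not computationally efficient. Other open directions are to extend Theorem~\ref{thm:bursts} to non-Euclidean norms and to strongly convex losses, and to find the best trade-off when $b$ and $k$ are not given in advance.

\appendix

\section{Proofs of the Lemmas from Section~\ref{sec:general}}\label{app:proofs}

The first proof uses three published results. For finite $A\subset\RR^T$, let $\omega(A)=\ex\max_{a\in A}\ip{\Gamma}{a}$, where $\Gamma$ is a standard Gaussian vector.
\begin{enumerate}
\item[(a)] \citep{Bednorz} Every $a\in A$ can be written as $a=a'+a''$ in such a way that $\max_{a\in A}\|a'\|_1+\omega(\{a'':a\in A\})\le C\ex\max_{a\in A}\ip{\varepsilon}{a}$.
\item[(b)] \citep{Pinelis} If $\zeta_1,\dots,\zeta_T$ are martingale differences in the unit ball of a Hilbert space and $a\in\RR^T$, then $\Pr(\|\sum_ta_t\zeta_t\|\ge s)\le2\exp(-s^2/(2\|a\|^2))$ for all $s>0$.
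\item[(c)] (Generic chaining and the majorizing measure theorem; \citealp{Talagrand}) If a real process $(Y_a)_{a\in A}$ satisfies $\Pr(|Y_a-Y_{\bar a}|\ge s)\le2\exp(-s^2/(2\|a-\bar a\|^2))$ for all $a,\bar a\in A$ and $s>0$, then $\ex\max_{a,\bar a}|Y_a-Y_{\bar a}|\le C\omega(A)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
Let $U_T(z_1,\dots,z_T)=\max_{\cS\in\fF}\|\sum_{t\in\cS}z_t\|$, and define backwards
\[
U_{t-1}(z_{<t})=\sup_{\zeta:\ \ex\zeta=0}\ex U_t(z_{<t},\zeta),
\]
where $\zeta$ ranges over finitely supported random vectors in the unit ball. Given $z_{<t}$, let $\phi(z)$ be the same supremum under the constraint $\ex\zeta=z$. The function $\phi$ is bounded on the unit ball, and it is concave because distributions can be mixed. Let $\lambda_t$ be a supergradient of $\phi$ at $0$. If $\ip{\lambda_t}{z_t}\le0$, then
\[
U_t(z_{<t},z_t)\le\phi(z_t)\le\phi(0)=U_{t-1}(z_{<t}).
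\]
So this rule has discrepancy $U_0$. Unrolling the recursion, $U_0$ is the supremum of $\ex U_T(\zeta_1,\dots,\zeta_T)$ over finitely supported martingale difference sequences in the unit ball.

Fix such a sequence. Apply (a) to the set $A$ that consists of the indicator vectors of all $\cS\in\fF$ and the zero vector $o$. Here $\ex\max_{a\in A}\ip{\varepsilon}{a}\le\Rad(\fF)$. Put $Y_{a''}=\|\sum_t(a''_t-o''_t)\zeta_t\|$. By (b) and the triangle inequality, this process satisfies the condition of (c). As $Y_{o''}=0$, we obtain $\ex\max_aY_{a''}\le C\Rad(\fF)$. Finally, $a=(a'-o')+(a''-o'')$ gives
\[
\Big\|\sum_ta_t\zeta_t\Big\|\le\|a'\|_1+\|o'\|_1+Y_{a''},
\]
and hence $U_0\le C\Rad(\fF)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Write $M=M(\fF)$, $r=\lceil\log_2T\rceil$ and $\ell_t=\lceil\log_2x_t\rceil$, with $\ell_t=-\infty$ if $x_t=0$. For each $j\in\ZZ$, let \emph{game $j$} be a run of an optimal alarm strategy on $X^j=\{t:x_t>2^j\}=\{t:\ell_t>j\}$.

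\emph{Searches.} A finite set $Q=\{q_1<\dots<q_n\}\subset\ZZ$ divides the integers into the cells $(-\infty,q_1],(q_1,q_2],\dots,(q_n,\infty)$. Fix a balanced binary search tree with internal nodes $Q$ and the cells as leaves. An integer $i$ reaches its cell by going right at node $j$ exactly when $i>j$. Let $P_Q(i)$ be the set of internal nodes that it visits. The \emph{alarm search} in round $t$ instead goes right at node $j$ exactly when game $j$ raises an alarm.

For integers $i\le J$, the cell found by the alarm search meets $[i,J]$ provided that
\begin{equation}\label{eq:good}
\begin{aligned}
&\text{every game $j\in P_Q(i)$ with $j<i$ raises an alarm, and}\\
&\text{no game $j\in P_Q(J)$ with $j\ge J$ raises an alarm.}
\end{aligned}
\end{equation}
Indeed, the first condition stops the search from branching off to the left of the path of $i$, and the second stops it from branching off to the right of the path of $J$.

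\emph{The rule.} For a dyadic interval $I$, let
\[
Q_I=\bigcup_{s\in I:\ x_s>0}\{\ell_s-r-1,\dots,\ell_s+r\}.
\]
Since $|Q_I|\le T(2r+2)$, its tree has depth $O(\ln T)$. In round $t$, use the binary expansion of $t-1$ to partition $[t-1]$ into consecutive dyadic intervals $I_1,I_2,\dots$ of strictly decreasing length. Run the alarm search in $Q_{I_1},Q_{I_2},\dots$, in this order. At the first search that ends in a singleton cell $\{j\}$, stop and set $\tau_t=2^j$. If there is none, set $\tau_t=0$.

\emph{Analysis.} Fix $\cS\in\fF$, and let $G=G(\cS)$ and $J=\lceil\log_2G\rceil$. Call $t\in\cS$ \emph{big} if $\ell_t\ge J-r$, and let $s$ be the first big round. The rounds of $\cS$ that are not big have $x_t\le G/T$. Together with $s$, they contribute at most $2G$ to $\cE(\cS)$.

Let $\mathcal I$ consist of the dyadic intervals that contain $s$ and the intervals in the partition of $[s-1]$. Then $|\mathcal I|\le2r+1$. So for each integer $i$ the set $P(i)=\bigcup_{I\in\mathcal I}P_{Q_I}(i)$ has at most $\kappa=O(\ln^2T)$ elements, and it does not depend on $t$.

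Consider a big round $t>s$, and let $I_p$ be the interval in the partition of $[t-1]$ that contains $s$. The intervals $I_1,\dots,I_{p-1}$ also begin the partition of $[s-1]$, so $I_1,\dots,I_p\in\mathcal I$. Call $t$ \emph{good} if \eqref{eq:good} holds with $i=\ell_t$ for each of $Q_{I_1},\dots,Q_{I_p}$. Then each of these $p$ searches ends in a cell that meets $[\ell_t,J]$. Since $J-r\le\ell_s\le J$, the set $Q_{I_p}$ contains $\{J-r-1,\dots,J\}$, so the $p$-th search ends in a singleton. The rule therefore stops within the first $p$ searches, with $x_t\le\tau_t\le2^J$. Thus good rounds contribute nothing to $\cE(\cS)$.

A big round $t>s$ that is not good is a miss in some game $j\in P(\ell_t)$, or an alarm in some game $j\in P(J)$ with $j\ge J$. For each $i\le J$, at most $\kappa M$ rounds with $\ell_t=i$ are of the first kind, and each contributes at most $2^i$. At most $\kappa M$ rounds are of the second kind, because $\cS\cap X^j=\emptyset$ for $j\ge J$. Altogether,
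\[
\cE(\cS)\le2G+\kappa M\sum_{i\le J}2^i+\kappa MG\le G(2+5\kappa M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $\eta=\sqrt{(h+\ln(2N))/T}$. We may assume $\eta\le1$, since always $\cE(\cS)\le G(\cS)T$. For each $i\in[N]$ we maintain a finitely supported measure $\mu_i$ on $[0,\infty)$, which starts as mass $1/N$ at $0$. In round $t$, let
\[
\tau_t=\min\Big\{y\ge0:\sum_{i:\ t\in A_i}\mu_i([0,y])\ge1\Big\},
\]
with $\min\emptyset=\infty$. After observing $x_t$, update each $\mu_i$ with $t\in A_i$ in two steps. First multiply its mass on $[0,\tau_t)$ by $1+\eta$. Then move half of its mass on $[0,x_t)$ to the point $x_t$.

The first step adds at most $\eta$ to the total mass of all measures, which therefore never exceeds $1+\eta T$. For any $y\ge0$, the total mass on $(y,\infty)$ never decreases, and it grows by at least $1/2$ whenever $\tau_t\le y<x_t$. Hence $N_\downarrow\le2(1+\eta T)$.

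Now let $\cS$ differ from $A_i$ in at most $h$ rounds, and let $G=G(\cS)$. The mass $\mu_i([0,G])$ can decrease only in rounds of $A_i\setminus\cS$, where the second step at most halves it. In each round $t\in A_i$ with $\tau_t>G$, this mass starts below $1$ and the first step multiplies it by $1+\eta$. If there are $F\ge1$ such rounds, then at the start of the last one
\[
(1+\eta)^{F-1}2^{-h}/N<1.
\]
Since $\ln(1+\eta)\ge\eta/2$, we get $N_\uparrow\le h+F\le h+1+2(h+\ln N)/\eta$. Thus $N_\downarrow+N_\uparrow\le C\eta T$, and the claim follows from Lemma~\ref{lem:reduction}.
\end{proof}

\end{document}
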